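\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rms}{\mathrm{rms}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf\Large MINIMUM TIME SIMULTANEOUS CONTROL OF $N$ TWO LEVEL QUANTUM SYSTEMS WITH A SINGLE FIELD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we estimate the time needed to drive $N$ uncoupled two level quantum systems exactly to arbitrary final conditions in $SU(2)$, when all of them are equally coupled to one transverse control field. The Larmor frequencies are distinct, with smallest gap $\Delta$, and otherwise arbitrary. If the root mean square of the field is bounded by $\gamma$, the worst case minimum time is $1/\Delta+\sqrt N/\gamma$, up to absolute constants. If the peak amplitude is bounded by $\gamma$, the same holds except possibly when $\gamma/\Delta$ is within a polylogarithmic factor of $\sqrt N$, where our bounds differ by a factor $O(\sqrt{\log\log N})$. For times $T\gg1/\Delta$ we also determine the minimum energy for every final condition, up to an error $o(N/T)$ which is uniform in $N$. To this accuracy it equals the total energy required by $N$ independent fields.
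\end{abstract}

\section{Introduction}

The minimum time control of a two level quantum system ({\it qubit}) by a bounded field orthogonal to the drift was worked out in \cite{AD1,Rom}. In \cite{AD2}, Albertini and D'Alessandro described the reachable sets of this system and used them to steer $N$ qubits simultaneously in minimum time. In their setting every qubit has its own control, so the reachable set is a product.

In many applications there is only one control. This is so for spins of the same species in magnetic resonance, and for qubits attached to a shared microwave line \cite{Mat,Mit1}. The qubits are then distinguished only by their Larmor frequencies $\omega_1,\dots,\omega_N$, and a pulse meant for one of them moves all the others. Controllability of finitely many systems with a common control is decided by Lie algebraic tests \cite{Tur}, and approximate controllability is known even for a continuum of frequencies \cite{LK,BCR}. Time optimal controls have been found for particular problems with two spins \cite{Ass,Ji}, and general lower bounds on the control time of large systems are studied in \cite{Lee}. We know of no earlier result which gives the order of the minimum time as $N$ grows.

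Let $\Delta$ be the smallest gap between the frequencies and $\gamma$ the bound on the field. Addressing the qubits one at a time suggests a time of order $N/\Delta+N/\gamma$. Adding $N$ selective pulses of duration $T$ leads to two difficulties. First, the sum may have a peak of order $N/T$. In magnetic resonance imaging this peak is lowered by varying the phases of the pulses \cite{SLG}, but these phases are not free if the final conditions are fully prescribed. Second, the system is not linear. Qubit $j$ acquires a phase proportional to $T^{-1}\sum_{k\ne j}(\omega_j-\omega_k)^{-1}$, which can be of order $\log N/(T\Delta)$, and there are higher order errors as well. This interference is analyzed perturbatively in \cite{Mit1}, and it is reduced by means of off-resonant tones in \cite{Mit2}.

This paper has two goals. The first is to show that both difficulties can be overcome with no error in the final condition. With a bound $\gamma$ on the root mean square of the field, the worst case minimum time is of order
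\[
\frac1\Delta+\frac{\sqrt N}{\gamma}
\]
for all $N$, all $\gamma$ and all sets of distinct frequencies. With a bound on the peak amplitude, as in \cite{AD2}, we prove the same law when $\gamma/\Delta$ is outside a polylogarithmic window around $\sqrt N$. Inside the window we lose a factor $O(\sqrt{\log\log N})$. In particular, a strong enough field performs $N$ arbitrary gates in a time $O(1/\Delta)$, whatever $N$ is. The second goal is to describe the reachable sets at given energy for $T\Delta$ large. We show that, to leading order and uniformly in $N$, they are determined by the one qubit reachable sets of \cite{AD2}.

Our main tool is the dependence of the evolution on the Larmor frequency. This is the $SU(2)$ nonlinear Fourier transform, which underlies the Shinnar--Le Roux and inverse scattering methods of pulse design \cite{SLR,Eps,Mag} as well as quantum signal processing \cite{AMT}. To pass from energy bounds to peak bounds we randomize, truncate and iterate, following an idea of de Leeuw, Kahane and Katznelson for Fourier series \cite{dLKK}.

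The plan of the paper is the following. Section \ref{Prob} defines the problem and states the three theorems. Section \ref{Prop} studies the evolution as a function of the frequency and proves the lower bounds. In section \ref{Reach} we construct, for each final condition, a random family of controls which reach it exactly, and we deduce the results on energy. Section \ref{Peak} treats the peak amplitude and summarizes the construction as an algorithm. An interpolation lemma is proved in the appendix.

\section{The time optimal control problem for $N$ qubits with a common control}\label{Prob}

Let $N\ge2$, let $\omega_1<\dots<\omega_N$ be real, and let $\Delta:=\min_j(\omega_{j+1}-\omega_j)$. We consider the Schr\"odinger operator equations
\begin{equation}\label{model}
\dot X_j=\begin{pmatrix}-i\omega_j/2&-\bar u\\ u& i\omega_j/2\end{pmatrix}X_j,\qquad X_j(0)=\one,\qquad j=1,\dots,N,
\end{equation}
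with one complex control $u\in L^2(0,T)$. Up to the sign of the frequency and a factor $2$ in the control, each equation is the model of \cite{AD2}.

Let $\mathcal R(T)\subseteq SU(2)^N$ be the set reachable at exactly time $T$ with $|u(t)|\le\gamma$. Let $\mathcal R_{\rms}(T)$ be the one reachable with $\int_0^T|u|^2\le\gamma^2T$. The {\it worst case minimum time} is
\[
T^*:=\sup_{X\in SU(2)^N}\ \inf\{T\ |\ X\in\mathcal R(T)\},
\]
and $T^*_{\rms}\le T^*$ is defined in the same way. Throughout, $C$ and $c$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$. They never depend on $N$, $\gamma$ or the frequencies.

\begin{theorem}\label{Tpeak}
For all $\gamma>0$,
\[
\max\Big\{\frac{2\pi}{\Delta},\frac{\sqrt N}{\gamma}\Big\}\le T^*\le
C\min\Big\{\frac{(\log N)^2}{\Delta}+\frac{\sqrt N}{\gamma},\ \frac1\Delta+\frac{\sqrt{N\log\log 8N}}{\gamma}\Big\}.
\]
Moreover $\mathcal R(T)=SU(2)^N$ for every $T$ at least equal to the right hand side.
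\end{theorem}

The two sides agree up to a constant if $\gamma/\Delta\le\sqrt N/(\log N)^2$, and also if $\gamma/\Delta\ge\sqrt{N\log\log8N}$.

\begin{theorem}\label{Trms}
For all $\gamma>0$,
\[
\max\Big\{\frac{2\pi}{\Delta},\frac{\sqrt N}{\gamma}\Big\}\le T_{\rms}^*\le C\Big(\frac1\Delta+\frac{\sqrt N}{\gamma}\Big).
\]
Moreover $\mathcal R_{\rms}(T)=SU(2)^N$ for every $T$ at least equal to the right hand side.
\end{theorem}

For $\alpha\in\RR$ and $\zeta\in\CC$ we write
\[
D(\alpha):=\begin{pmatrix}e^{i\alpha}&0\\0&e^{-i\alpha}\end{pmatrix},\qquad
\Lambda(\zeta):=\begin{pmatrix}0&-\bar\zeta\\ \zeta&0\end{pmatrix},\qquad R(\zeta):=e^{\Lambda(\zeta)}.
\]
Let $d(G)$ be the minimum time to reach $G\in SU(2)$ for the driftless system $\dot U=\Lambda(v)U$, $U(0)=\one$, $|v|\le1$. This is a sub-Riemannian distance from the identity, so it is continuous. Its sublevel sets are given explicitly in \cite[Theorem 1]{AD2}, and its maximum is $d(-\one)=\pi$. Let $\mathcal E(T,X)$ be the infimum of the {\it energy} $\int_0^T|u|^2$ over the controls which steer (\ref{model}) to $X=(X_1,\dots,X_N)$ at time $T$.

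\begin{theorem}\label{Ten}
For every $\eta>0$ there is $K(\eta)$, depending only on $\eta$, such that if $T\Delta\ge K(\eta)$ then, for every $X\in SU(2)^N$,
\[
\Big|\,T\,\mathcal E(T,X)-\sum_{j=1}^Nd\big(D(\omega_jT/2)X_j\big)^2\Big|\le\eta N.
\]
\end{theorem}

The sum, divided by $T$, is the least total energy with which $N$ independent fields reach $X$ at time $T$. The theorem also shows that the smallest $\gamma$ for which $\mathcal R_{\rms}(T)=SU(2)^N$ is $(\pi+o(1))\sqrt N/T$ as $T\Delta\to\infty$, uniformly in $N$.

\medskip

As in \cite{AD2}, we pass to the interaction picture. For an interval $I$, let $U_I(\omega)$ be the evolution over $I$ of
\begin{equation}\label{inter}
\dot U=\begin{pmatrix}0&-\bar ue^{i\omega t}\\ ue^{-i\omega t}&0\end{pmatrix}U,
\end{equation}
and let $(a_I(\omega),b_I(\omega))$ be its first column. We omit $I$ when it is the whole time interval. Then $U(\omega_j)=D(\omega_jT/2)X_j(T)$. We say that $u$ {\it produces} $G=(G_1,\dots,G_N)$ if $U(\omega_j)=G_j$ for all $j$. If every $G$ can be produced in time $T$, then every $X$ can be reached at time $T$.

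Matrices carry the operator norm, so that $\|U-\one\|^2=|a-1|^2+|b|^2$ for real $\omega$. We measure the size of $G\in SU(2)^N$ by
\[
\delta(G):=\frac1N\sum_j\|G_j-\one\|\le2 .
\]
Two symmetries will be used freely. Replacing $u(t)$ by $\lambda u(\lambda t)$ and $\omega$ by $\lambda\omega$ leaves $U$ unchanged. Delaying $u$ by $t_0$ leaves $a$ unchanged and multiplies $b$ by $e^{-i\omega t_0}$, which does not change $\delta$.

\section{Properties of the evolution as a function of the frequency}\label{Prop}

We use two inequalities of Montgomery and Vaughan \cite{MV}. The matrix with zero diagonal and entries $(\omega_j-\omega_k)^{-1}$ has norm at most $\pi/\Delta$. Also, by duality from their mean value theorem, for $f\in L^2(I)$,
\begin{equation}\label{sieve}
\sum_j\Big|\int_If(t)e^{\pm i\omega_jt}dt\Big|^2\le\Big(|I|+\frac{2\pi}\Delta\Big)\int_I|f|^2.
\end{equation}
The Hilbert transform is $Hf(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(\xi)}{\omega-\xi}d\xi$. The Hardy spaces of the upper and lower half planes are $H^2_\pm$. A function in $H^2_+$ with real part $f$ equals $f+iHf$.

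\subsection{An energy inequality and the lower bounds}

Let $I=[0,T]$. In the Picard series of (\ref{inter}), the frequency is multiplied by alternating sums of ordered times, and these sums lie in $[0,T]$. Therefore
\begin{equation}\label{kern}
a(\omega)=1+\int_0^Tk_a(s)e^{i\omega s}ds,\qquad b(\omega)=\int_0^Tk_b(s)e^{-i\omega s}ds,
\end{equation}
with $1+\|k_a\|_1+\|k_b\|_1\le e^{\|u\|_1}$. In particular $a$ is bounded in the closed upper half plane, and tends to $1$ at infinity there.

For $y>0$ put $p_y(t):=ye^{-yt}b_{[0,t]}(iy)$. Equation (\ref{inter}) gives
\[
p_y(t)=\int_0^tye^{-y(t-s)}u(s)a_{[0,s]}(iy)\,ds,\qquad a_{[0,t]}(iy)=1-\frac1y\int_0^t\bar u\,p_y .
\]
By the first formula $p_y$ is bounded in $L^2(0,T)$. By the second, $a_{[0,t]}(iy)\to1$ uniformly in $t$ as $y\to\infty$. Using both again,
\begin{equation}\label{asym}
p_y\to u\ \text{ in }L^2(0,T),\qquad y\,(1-a(iy))\to\|u\|_2^2 .
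\end{equation}
The identity in the next proposition is a trace formula of the kind familiar in inverse scattering (cf.\ \cite{Eps,Mag}).

\begin{proposition}\label{energy}
For every interval $I$ and every $u\in L^2(I)$,
\begin{equation}\label{planch}
\int_\RR\|U_I(\omega)-\one\|^2d\omega=2\int_\RR\Re(1-a_I)\,d\omega=2\pi\int_I|u|^2,
\end{equation}
and
\begin{equation}\label{nsieve}
\sum_j\|U_I(\omega_j)-\one\|^2\le\Big(|I|+\frac{2\pi}\Delta\Big)\int_I|u|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We may take $I=[0,T]$. On the real line $|a|^2+|b|^2=1$, so $\|U-\one\|^2=2\Re(1-a)\ge0$. The Poisson formula gives
\[
y\Re(1-a(iy))=\frac1\pi\int\frac{y^2}{\omega^2+y^2}\Re(1-a(\omega))\,d\omega .
\]
Now (\ref{planch}) follows from (\ref{asym}) and monotone convergence. By Plancherel's theorem it says that $\|k_a\|_2^2+\|k_b\|_2^2=\|u\|_2^2$. Applying (\ref{sieve}) to $k_a$ and $k_b$ gives (\ref{nsieve}).
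\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{Tpeak} and \ref{Trms}]
It is enough to treat $T^*_{\rms}$. Choose $j$ with $\omega_{j+1}-\omega_j=\Delta$. For any control, $X_j^{-1}X_{j+1}$ moves on the unit sphere $SU(2)$ with speed $\Delta/2$. It cannot reach $-\one$ before time $2\pi/\Delta$, so $T^*_{\rms}\ge2\pi/\Delta$.

Next take a final condition in which every $X_j$ has zero diagonal. If it is reached at time $T$, then $\|U(\omega_j)-\one\|^2=2$ for all $j$, and (\ref{nsieve}) gives $2N\le(T+2\pi/\Delta)\gamma^2T$. Hence $2N\le2\gamma^2(T^*_{\rms})^2$.
\end{proof}

\subsection{Minimum phase controls}

We call a control on $[0,1]$ {\it minimum phase} if $a$ has no zeros in the closed upper half plane. In this case $\log a\in H^2_+$. With $h:=-\frac12\log(1-|b|^2)$, we then have
\begin{equation}\label{outer}
a=e^{-h-iHh}\ \text{ on }\RR,\qquad \|u\|_2^2=\frac1\pi\int_\RR h .
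\end{equation}
The second formula is proved like (\ref{planch}), with $-\log a$ in place of $1-a$. The next lemma is the continuous time limit of the Shinnar--Le Roux construction \cite{SLR}. We include a proof for completeness.

\begin{lemma}\label{exist}
Let $b(\omega)=\int\psi(t)e^{-i\omega t}dt$ with $\psi\in C_c^\infty(0,1)$, and let $|b|\le1/2$ on $\RR$. Then some minimum phase control on $[0,1]$ has this function $b$.
\end{lemma}

\begin{proof}
Put $q=e^{i\omega/n}$ and $B^{(n)}:=\frac1n\sum_{k<n}\psi(k/n)q^{-k}$. By Poisson summation $B^{(n)}=\sum_{l\in\mathbb Z}b(\omega+2\pi ln)$, so $|B^{(n)}|\le2/3$ for real $\omega$ and large $n$. By the Fej\'er--Riesz theorem, there is a polynomial $A^{(n)}(q)$ of degree less than $n$ with $|A^{(n)}|^2+|B^{(n)}|^2=1$ on $|q|=1$, with no zeros in $|q|\le1$, and with $A^{(n)}(0)>0$.

Suppose that $A=\sum_0^kA_lq^l$ and $B=\sum_0^kB_lq^{-l}$ satisfy $|A|^2+|B|^2=1$ on the circle, and that $A_0>0$. Choose $|\zeta_k|<\pi/2$ so that the first column $(c_k,s_k)$ of $R(\zeta_k)$ has $s_k/c_k=B_k/A_0$. The matrix $R(\zeta_kq^{-k})^{-1}$ maps $(A,B)$ to
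\[
(c_kA+\bar s_kq^kB,\ c_kB-s_kq^{-k}A).
\]
The first entry has constant term $A_0/c_k$. If $k\ge1$, both entries have degree at most $k-1$, because $A_kA_0+B_0\bar B_k=0$. If $k=0$ we obtain $(1,0)$. Thus $(A^{(n)},B^{(n)})$ is the first column of $R(\zeta_{n-1}q^{-(n-1)})\cdots R(\zeta_0)$, and $A^{(n)}(0)=\prod\cos|\zeta_k|$. By the mean value property of $\log|A^{(n)}|$,
\[
\frac12\sum_k|\zeta_k|^2\le-\log A^{(n)}(0)\lesssim\frac1{n^2}\sum_k|\psi(k/n)|^2=O(1/n).
\]
So the controls $u_n$, equal to $n\zeta_k$ on $[k/n,(k+1)/n)$, are bounded in $L^2$. Let $u$ be a weak limit of a subsequence.

The above product is the evolution of (\ref{inter}) with control $u_n$ and with $t$ replaced by $\lfloor nt\rfloor/n$ in the exponentials. For every complex $\omega$ the coefficients of these equations converge weakly in $L^2$, and the solutions are equicontinuous in $t$. Hence they converge to the solution for $u$. Being locally bounded in $\omega$, they converge locally uniformly in $\omega$. So $u$ has the given $b$. Its function $a$ has no real zeros, and by Hurwitz's theorem it has none in the upper half plane.
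\end{proof}

The next estimate rests on a Wronskian identity of the type used in \cite{CD}. It is what allows us to apply concentration of measure to a nonlinear problem.

\begin{lemma}\label{lip}
Let $u,\tilde u$ be minimum phase controls on $[0,1]$, and let $r=b/a$ and $\tilde r=\tilde b/\tilde a$. Then
\[
\|u-\tilde u\|_{L^\infty(0,1)}\le\frac1{2\pi}\|r-\tilde r\|_{L^1(\RR)}.
\]
In particular, a minimum phase control is determined by $b$.
\end{lemma}

\begin{proof}
Fix $t$, and let the indices $1,2$ refer to $[0,t]$ and $[t,1]$. From $U_1=U_2^{-1}U$ we get, on the real line,
\[
b_1/a=ra_2-b_2,\qquad \overline{a_1/a}=a_2+\bar rb_2 ,
\]
and likewise for $\tilde u$. Define
\[
F_+:=e^{i\omega t}\big(\tilde a_2\,b_1/a-a_2\,\tilde b_1/\tilde a\big),\qquad
F_-:=e^{i\omega t}\big(\tilde b_2\,\overline{a_1/a}-b_2\,\overline{\tilde a_1/\tilde a}\big).
\]
The kernels of $b_1$ and $b_2$ are in $L^2(0,t)$ and $L^2(t,1)$ respectively. Therefore $F_\pm\in H^2_\pm$. The relations above give
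\[
F_+-F_-=e^{i\omega t}\big((r-\tilde r)a_2\tilde a_2-\overline{(r-\tilde r)}\,b_2\tilde b_2\big).
\]
Since $|a_2\tilde a_2|+|b_2\tilde b_2|\le1$, Cauchy's formula yields
\[
y|F_+(iy)|=\frac y{2\pi}\Big|\int\frac{F_+-F_-}{\omega-iy}\,d\omega\Big|\le\frac1{2\pi}\|r-\tilde r\|_1 .
\]
By (\ref{asym}), along some sequence $y\to\infty$ we have $yF_+(iy)\to u(t)-\tilde u(t)$ for almost every $t$. The last statement follows from (\ref{outer}).
\end{proof}

\subsection{Perturbation of the control}

The obvious estimate for the total change of the $N$ evolutions is $N\|\tilde u-u\|_1$. We need to gain a factor close to $\sqrt N$, for controls which need not be minimum phase. From now on $L:=\lceil\log_2N\rceil$.

\begin{proposition}\label{stab}
If $T\Delta\ge1$, then for all $u,\tilde u\in L^2(0,T)$,
\[
\sum_j\|\tilde U(\omega_j)-U(\omega_j)\|\lesssim\Big(\sqrt{NT}+\frac{L^2}{\Delta}\big(\|u\|_2+\|\tilde u\|_2\big)\Big)\|\tilde u-u\|_2 .
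\]
\end{proposition}

\begin{proof}
Let $v=\tilde u-u$, and let $I$ be an interval of length at most $1/\Delta$. Call {\it nodes} the dyadic subintervals of $I$ of generations $0,\dots,L$, and {\it leaves} those of generation $L$. Fix $j$ and evaluate all matrices at $\omega_j$. If the node $J$ is not a leaf, put
\[
p_J=\|U_J-\one\|+\|\tilde U_J-\one\|,\qquad q_J=\|\tilde U_J-U_J\|,\qquad s_J=\Big|\int_Jve^{-i\omega_jt}dt\Big|.
\]
If $J$ is a leaf, use instead the upper bounds $p_J=\int_J(|u|+|\tilde u|)$ and $q_J=s_J=\int_J|v|$. Let $P(J)$, $Q(J)$, $S(J)$ be the sums of $p_{J'}^2$, $q_{J'}^2$, $s_{J'}^2$ over all nodes $J'\subseteq J$.

Consider $Y_J:=\tilde U_J-U_J-\Lambda(\int_Jve^{-i\omega_jt}dt)$. For a leaf, Duhamel's formula gives $\|Y_J\|\le p_Jq_J$. If $J$ has first half $J_1$ and second half $J_2$, then
\[
\tilde U_J-U_J=\tilde U_{J_2}(\tilde U_{J_1}-U_{J_1})+(\tilde U_{J_2}-U_{J_2})U_{J_1},
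\]
so $\|Y_J-Y_{J_1}-Y_{J_2}\|\le p_{J_2}q_{J_1}+p_{J_1}q_{J_2}$. Summing over the nodes in $J$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{qJ}
q_J\le s_J+2\sqrt{P(J)Q(J)} .
\end{equation}
Now square (\ref{qJ}) and sum over the nodes in $J$. Each node is contained in at most $L+1$ nodes, so
\[
Q(J)\le2S(J)+8(L+1)P(J)Q(J).
\]
Call $J$ {\it good} if $16(L+1)P(J)\le1$. In that case $Q(J)\le4S(J)$.

If $I$ is good, (\ref{qJ}) gives $q_I\le s_I+4\sqrt{P(I)S(I)}$. If it is not, partition $I$ into the maximal nodes which are good or are leaves. The parent of each of them is not good, and each generation has at most $16(L+1)P(I)$ nodes which are not good. So the partition has at most $CL^2P(I)$ elements, and each satisfies $q_J^2\le4S(J)$. The evolutions are unitary, so $q_I$ is at most the sum of these $q_J$. In both cases we conclude that
\[
q_I\le s_I+CL\sqrt{P(I)S(I)} .
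\]

We now sum over $j$. For every node,
\[
\sum_jp_J^2\lesssim\frac1\Delta\int_J(|u|^2+|\tilde u|^2),\qquad\sum_js_J^2\lesssim\frac1\Delta\int_J|v|^2 .
\]
For a leaf this holds because $N|J|\le1/\Delta$. For the other nodes it follows from (\ref{nsieve}) and (\ref{sieve}). As there are $L+1$ generations, the Cauchy--Schwarz inequality in $j$ gives
\[
\sum_jq_I\lesssim\Big(\sqrt{N/\Delta}+\frac{L^2}\Delta\big(\|u\|_{L^2(I)}+\|\tilde u\|_{L^2(I)}\big)\Big)\|v\|_{L^2(I)}.
\]
Finally, divide $[0,T]$ into $\lceil T\Delta\rceil$ equal intervals $I$, add these estimates, and use the Cauchy--Schwarz inequality once more.
\end{proof}

\section{Geometry of the reachable sets}\label{Reach}

\subsection{A random family of exact controls}

Write $\langle x\rangle:=1+|x|$. The next lemma says that, on a time interval long enough to resolve the frequencies, the reachable set contains a product of $N$ small sets whose size does not decrease with $N$. The interference between the qubits only shifts these sets by known phases $\beta_j$. Each point is reached by controls indexed by $N$ free signs. The proof is in the appendix.

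\begin{lemma}\label{window}
There are absolute constants $\varepsilon,\rho\in(0,1)$ and $m,K_0>0$ with the following property. Let $\Delta\ge K_0$. Let $0<\mu_j\le\varepsilon$ satisfy $\mu_k\le\langle j-k\rangle^{1/3}\mu_j$ for all $j,k$, and put
\[
\beta_j:=\frac m\pi\sum_{l\ne j}\frac{\mu_l^2}{\omega_j-\omega_l}.
\]
For $z\in\CC$ and $\varphi\in\RR$ with $|z|\le\rho\mu_j$ and $|\varphi|\le\rho\mu_j^2$, let $M_j(z,\varphi)\in SU(2)$ have first column $(\sqrt{1-|z|^2}\,e^{i(\varphi-\beta_j)},z)$. Then to all such data $(z_j,\varphi_j)_{j=1}^N$ and all $s\in\{\pm1\}^N$ one can assign a control $u[s,z,\varphi]$ on $[0,1]$ so that:
\begin{enumerate}
\item It produces $(M_j(z_j,\varphi_j))_{j=1}^N$, and $\|u\|_\infty\lesssim\sum_j\mu_j$.
\item If only $(s_k,z_k,\varphi_k)$ is changed, $u$ changes by at most $C\mu_k$ in $L^\infty$.
\item $u[-s,-z,\varphi]=-u[s,z,\varphi]$.
\end{enumerate}
\end{lemma}

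We concatenate a bounded number of these controls to reach any final condition.

\begin{proposition}\label{random}
There are absolute constants $K_1\ge1$ and $C_1$ with the following property. Let $T\Delta\ge K_1$, let $0<\delta\le2$, and let $\delta(G)\le\delta$. Put
\[
\sigma:=C_1\delta^{1/4}\sqrt N/T .
\]
Then there is a random control $u$ on $[0,T]$, with finitely many realizations, each of which produces $G$ and has $\|u\|_\infty\le\sigma\sqrt N$. For almost every $t$,
\begin{equation}\label{tail}
\PP\big(|u(t)|>\lambda\sigma\big)\le4e^{-\lambda^2}\qquad\text{for all }\lambda>0 .
\end{equation}
\end{proposition}

\begin{proof}
If $\delta(G)=0$ take $u=0$. Otherwise, we use $n_0$ intervals of equal length, where $n_0$ is an absolute constant fixed in Step 2. Rescale so that they have length $1$. The smallest gap becomes $K=T\Delta/n_0$. The choice of $n_0$ does not depend on $K$, so we may assume $K$ as large as we wish.

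\smallskip
{\it Step 1: the weights.} We look for weights which dominate both the target and their own phase shifts, in the manner of Rubio de Francia's construction of majorants. Let $e_j=\|G_j-\one\|$ and $(\mathcal Hw)_j:=\frac1\pi\sum_{l\ne j}w_l/(\omega_j-\omega_l)$. By Brouwer's theorem there is $w\in[0,1]^N$ with
\[
w_j=\max_k\ \langle j-k\rangle^{-2/3}\min\big\{1,\ \sqrt{e_k}+\sqrt K\,|(\mathcal Hw)_k|\big\}.
\]
All $w_j$ are positive, and $w_k\le\langle j-k\rangle^{2/3}w_j$. Since $\sum_l\langle l\rangle^{-4/3}<\infty$ and $\|\mathcal H\|\le1/K$, we have $\|w\|_2\lesssim\sqrt{N\delta}+K^{-1/2}\|w\|_2$. For large $K$ this gives $\|w\|_2\lesssim\sqrt{N\delta}$. The weights $\mu_j:=\varepsilon\sqrt{w_j}$ therefore satisfy the assumptions of Lemma \ref{window}, and
\begin{equation}\label{var}
\sum_j\mu_j^2\lesssim N\sqrt\delta .
\end{equation}
For every $j$ we have $\sqrt{e_j}\le2w_j$. Moreover $\beta_j=m\varepsilon^2(\mathcal Hw)_j$. So, for large $K$,
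\[
\text{either }\ w_j=1\qquad\text{or }\ |\beta_j|\le\rho\mu_j^2/2 .
\]

\smallskip
{\it Step 2: factorization of $G_j$.} Let $G_j$ have first column $(a,b)$, and choose $\alpha\in[0,\pi/2]$ with $\sin^2\alpha=|b|$. For $\zeta=\frac\alpha2e^{i\theta}$ and $\tau=\pm1$, the first column of $R(\tau\zeta)D(\tau\alpha)R(-\tau\zeta)$ is
\[
\big(\cos\alpha\,(1+i\tau\sin\alpha),\ ie^{i\theta}\sin^2\alpha\big).
\]
Choose $\theta$ so that the second entry is $b$. Then, for both values of $\tau$,
\begin{equation}\label{fact}
G_j=D(\nu)\,R(\tau\zeta)\,D(\tau\alpha)\,R(-\tau\zeta)\,D(\nu),
\end{equation}
where $2\nu=\arg a-\tau\arctan(\sin\alpha)$, with $\arg a\in[-\pi,\pi]$. Since $|\arg a|\le\pi|a-1|$, the numbers $\alpha$, $|\zeta|$, $|\nu|$ are all $\lesssim\sqrt{e_j}\lesssim w_j$.

Let $n$ be a large absolute constant. Any $D(\xi)$ with $|\xi|\lesssim w_j$ can be written as $M_j(0,\varphi)^n$ with $|\varphi|\le\rho\mu_j^2$. Indeed, if $w_j<1$ we take $\varphi=\beta_j+\xi/n$. If $w_j=1$ we solve $n\varphi\equiv\xi+n\beta_j$ modulo $2\pi$ with $|\varphi|\le\pi/n$.

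Next, let $\beta_j'\in[-\pi,\pi]$ be congruent to $\beta_j$ modulo $2\pi$, so that $|\beta_j'|\le\pi w_j$. Let $z$ be the lower left entry of $R(\zeta/n)$. Then $|z|\le\rho\mu_j$ and
\[
R(\pm\zeta)=\big(D(\beta'_j/2)\,M_j(\pm z,0)\,D(\beta'_j/2)\big)^n .
\]
Substitute this in (\ref{fact}), with $\tau=\tau_j$, and expand all diagonal factors as above. We obtain $G_j$ as a product of $n_0$ matrices $M_j(z_j,\varphi_j)$, whose parameters depend on $\tau_j$. The number $n_0$ is absolute, and the pattern is the same for all $j$. At each position, one of the following holds:
\begin{itemize}
\item[a.] $z_j=0$ for all $j$;
\item[b.] for all $j$, $\varphi_j=0$ and $z_j$ is an odd function of $\tau_j$.
\end{itemize}

\smallskip
{\it Step 3: concentration.} Let $s_j,\tau_j$ be independent uniform signs. On each of the $n_0$ intervals use the control of Lemma \ref{window} for the corresponding factor, after multiplying $z_j$ by the phase which compensates the delay. Every realization produces $G$.

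For fixed $t$, the value $u(t)$ is a function of the $N$ independent pairs $(s_j,\tau_j)$. Changing the $k$-th pair changes it by at most $C\mu_k$. Its mean is zero, because it changes sign under $(s,\tau)\mapsto(-s,\tau)$ in case a, and under $(s,\tau)\mapsto(-s,-\tau)$ in case b.

McDiarmid's inequality \cite{McD} states that a real function of independent variables, which changes by at most $c_k$ when the $k$-th variable is changed, deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum c_k^2)$. We apply it to the real and imaginary parts of $u(t)$. Using (\ref{var}) and undoing the scaling, we obtain (\ref{tail}). The bound on $\|u\|_\infty$ follows from $\sum\mu_j\le\sqrt N(\sum\mu_j^2)^{1/2}$.
\end{proof}

By (\ref{tail}), $\EE|u(t)|^2\le4\sigma^2$. So, if $T\Delta\ge K_1$, some control produces $G$ with
\begin{equation}\label{cost}
\int_0^T|u|^2\lesssim\frac{N\sqrt{\delta(G)}}{T}.
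\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{Trms}]
If $T\ge C(1/\Delta+\sqrt N/\gamma)$ with $C$ large, then $T\Delta\ge K_1$ and the energy in (\ref{cost}) is at most $\gamma^2T$.
\end{proof}

\subsection{Reachable sets at given energy}

\begin{proof}[Proof of Theorem \ref{Ten}]
Let $G_j=D(\omega_jT/2)X_j$, $d_j=d(G_j)$ and $0<\eta<1/2$. It is enough to prove the estimate with $C\eta$ in place of $\eta$. In both parts we choose first a large integer $n$, depending on $\eta$, and then $K(\eta)$.

\smallskip
{\it Lower bound.} Let $u$ produce $G$ with energy $E$. We may assume $TE\le\pi^2N$, since $d_j\le\pi$. Divide $[0,T]$ into $n$ equal intervals $I_l$, with $T/n\ge1/\Delta$. Let $E_l$ be the energy on $I_l$, and let $(a_{jl},b_{jl})$ be the first column of $U_{I_l}(\omega_j)$.

The function $f=1-a_{I_l}$ belongs to $H^2_+$. Its real part lies in $[0,2]$ and has integral $\pi E_l$. The Hilbert transform is bounded on $L^{3/2}$, so $\int|f|^{3/2}\lesssim E_l$. Also, $f$ is entire of exponential type at most $T/n$, and the gaps are at least $n/T$. The Plancherel--P\'olya inequality \cite[\S6.7]{Boas} therefore gives
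\[
\sum_j|1-a_{jl}|^{3/2}\lesssim\frac Tn\int|f|^{3/2}\lesssim\frac TnE_l .
\]
Let $G_j':=R(b_{jn})\cdots R(b_{j1})$. Since $|b_{jl}|^2\le2|1-a_{jl}|$, we have $\|G_j-G_j'\|\lesssim\sum_l|1-a_{jl}|$. By H\"older's inequality,
\[
\sum_j\|G_j-G_j'\|^{3/2}\lesssim n^{1/2}\,\frac TnE\lesssim n^{-1/2}N .
\]
On the other hand $d(G'_j)\le\sum_l|b_{jl}|$. So, by (\ref{nsieve}),
\[
\sum_jd(G_j')^2\le n\sum_{j,l}|b_{jl}|^2\le\Big(1+\frac{2\pi n}{T\Delta}\Big)TE .
\]
Since $d^2$ is bounded and uniformly continuous, $d_j^2\le d(G_j')^2+\eta+C_\eta\|G_j-G_j'\|^{3/2}$, where $C_\eta$ depends only on $\eta$. Taking $n$ and then $T\Delta$ large, we get $\sum d_j^2\le TE+3\eta N$.

\smallskip
{\it Upper bound.} Take a control $v_j$ on $[0,1]$, with $|v_j|\le d_j$, which steers the driftless system to $G_j$. Let $z_{jl}$ be its integral over $[(l-1)/n,l/n]$. Then $|z_{jl}|\le d_j/n$, and $G_j$ is a product of $n$ unitary matrices of the form $\one+\Lambda(z_{jl})+O(n^{-2})$.

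Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$, $\int\psi=1$ and $\int\psi^2\le1+\eta$. Let $g(\omega)=\int\psi(t)e^{-i\omega t}dt$. Divide $[0,(1-\eta)T]$ into $n$ equal intervals. Rescale and translate the $l$-th of them to $[0,1]$, adjusting the phases of the $z_{jl}$ accordingly, and put
\[
b(\omega):=\sum_jz_{jl}\,g(\omega-\omega_j).
\]
The Fourier transforms of $\psi$ and $\psi^2$ decay rapidly. So, if the rescaled gaps exceed a number depending only on $\eta$ and $n$,
\[
\|b\|_\infty\le\frac{2\pi}n,\qquad|b(\omega_j)-z_{jl}|\le\frac1{n^2},\qquad\frac1{2\pi}\int|b|^2\le(1+2\eta)\sum_j|z_{jl}|^2 .
\]
On this interval we use the control of Lemma \ref{exist}. By (\ref{outer}) its energy is at most $(1+Cn^{-2})(1+2\eta)n^{-2}\sum d_j^2$. Moreover $|a-1|\le|h+iHh|$, so
\[
\int|a-1|^2\le2\int h^2\lesssim\int|b|^4\lesssim Nn^{-4}.
\]
By (\ref{kern}), (\ref{sieve}) and the Cauchy--Schwarz inequality, $\sum_j|a(\omega_j)-1|\lesssim Nn^{-2}$.

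After the $n$ intervals we have therefore produced some $\tilde G$ with $\delta(G\tilde G^{-1})\lesssim1/n$. We produce $G\tilde G^{-1}$ exactly in the remaining time $\eta T$, using (\ref{cost}). In the original time scale, the total energy $E$ satisfies
\[
TE\le\frac{(1+Cn^{-2})(1+2\eta)}{1-\eta}\sum_jd_j^2+\frac{CN}{\eta\sqrt n}.
\]
For $n\ge\eta^{-4}$ this is at most $\sum d_j^2+C\eta N$.
\end{proof}

\section{Minimum time control of $N$ qubits with bounded amplitude}\label{Peak}

The controls of Proposition \ref{random} exceed a large multiple of $\sigma$ only for a small fraction of the time. We cut off these peaks, and we correct the resulting error on a further interval. The correction has a smaller $\sigma$, so that much less of it is cut off.

\begin{proposition}\label{clip}
Let $T\Delta\ge K_1$, $0<\delta\le2$ and $\delta(G)\le\delta$. Then some control on $[0,T]$ with modulus at most $\gamma$ produces a $\tilde G$ with
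\begin{equation}\label{rec}
\delta(G\tilde G^{-1})\le C\Big(1+\frac{L^2}{T\Delta}\Big)\exp\Big(-\frac{c\,\gamma^2T^2}{N\sqrt\delta}\Big).
\end{equation}
If $\delta\le N^{-2}$ and $T\ge C_1\sqrt N/\gamma$, one can take $\tilde G=G$.
\end{proposition}

\begin{proof}
Take $u$ and $\sigma$ from Proposition \ref{random}. Under the last assumptions $\sigma\sqrt N\le\gamma$, and any realization will do.

In general, let $\tilde u:=u\min\{1,\gamma/|u|\}$. By (\ref{tail}),
\[
\EE|\tilde u(t)-u(t)|^2\le\int_0^\infty8x\,e^{-(\gamma+x)^2/\sigma^2}dx\le4\sigma^2e^{-\gamma^2/\sigma^2}.
\]
Also $\EE\|\tilde u\|_2^2\le\EE\|u\|_2^2\le4\sigma^2T$. Proposition \ref{stab} and the Cauchy--Schwarz inequality give
\[
\EE\sum_j\|\tilde U(\omega_j)-G_j\|\lesssim\Big(\sqrt N\,\sigma T+\frac{L^2\sigma^2T}{\Delta}\Big)e^{-\gamma^2/(2\sigma^2)} .
\]
Since $\sigma T\lesssim\sqrt N$, some realization satisfies (\ref{rec}).
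\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{Tpeak}]
We apply Proposition \ref{clip} on consecutive intervals, each time with the remaining error $G\tilde G^{-1}$ as the new target. Once this error has size at most $N^{-2}$, a last interval of length $K_1/\Delta+C_1\sqrt N/\gamma$ removes it. Let $A\ge K_1$ be a large absolute constant.

For the first bound, use the lengths
\begin{equation}\label{sch1}
T_k=A\Big(\frac1\Delta+2^{-k}\Big(\frac{L^2}\Delta+\frac{\sqrt N}\gamma\Big)\Big),\qquad k=0,1,\dots
\end{equation}
We claim that the error before the $k$-th interval has size at most $\delta_k:=2\cdot64^{-k}$. This is true for $k=0$. If it is true for $k$, then (\ref{rec}) bounds the next error by $C2^k\exp(-cA^22^k)$. For $A$ large, independently of $k$, this is at most $\delta_{k+1}$. Thus $O(L)$ intervals suffice, and their total length is $\lesssim L^2/\Delta+\sqrt N/\gamma$.

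For the second bound, use two intervals with
\begin{equation}\label{sch2}
T_0=T_1=A\Big(\frac1\Delta+\frac{\sqrt{N\log\log8N}}\gamma\Big).
\end{equation}
For $A$ large, the error after the first has size at most $CL^2(\log8N)^{-cA^2}\le L^{-2}$. After the second it has size at most $CL^2e^{-cA^2L}\le N^{-2}$.

In both cases an arbitrary $G$ is produced within the stated time. Extending the control by zero produces $G$ at any later time $T$. Hence $\mathcal R(T)=SU(2)^N$.
\end{proof}

The construction is collected in the following algorithm.

\medskip
\noindent{\bf ALGORITHM}
\begin{enumerate}
\item Fix $T$ at least equal to the upper bound in Theorem \ref{Tpeak}, and choose the corresponding lengths (\ref{sch1}) or (\ref{sch2}). Set $G_j:=D(\omega_jT/2)X_j$ and $k:=0$.
\item If $\delta(G)\le N^{-2}$, go to step 5.
\item On the next interval, of length $T_k$, take a control from Proposition \ref{random} whose truncation at $\gamma$ satisfies (\ref{rec}). Apply the truncated control.
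\item Replace $G$ by $G\tilde G^{-1}$ and $k$ by $k+1$. Return to step 2.
\item Produce $G$ exactly on one more interval, and set $u=0$ until time $T$.
\end{enumerate}

\begin{remark}
We do not know whether $T^*\lesssim1/\Delta+\sqrt N/\gamma$ also holds in the window $\sqrt N/(\log N)^2<\gamma/\Delta<\sqrt{N\log\log8N}$. Our loss there comes from the truncation, and it is absent from Theorems \ref{Trms} and \ref{Ten}. We have made no attempt to optimize the absolute constants.
\end{remark}

\section*{Appendix: Proof of Lemma \ref{window}}

We prescribe $b$ as a sum of $N$ bumps, with four real parameters each. Three parameters adjust the evolution of the corresponding qubit. The fourth keeps the energy near $\omega_j$ at a fixed value. This freezes the part of the Hilbert transform in (\ref{outer}) which decays like $1/|\omega-\omega_j|$, and what remains is summable.

Let all gaps be at least $K\ge6$. The constants below do not depend on $K$ or $\varepsilon$, provided $\varepsilon$ is small. We write $\theta:=K^{-1}+\varepsilon^2$.

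\subsection*{1. The problem for one bump}

Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\psi=1$, and let $g(\omega)=\int\psi(t)e^{-i\omega t}dt$. Then $g(0)=1$ and $|g|$ is even. For $x=(x^1,\dots,x^4)\in\RR^4$ with $|x|\le1$, let
\[
f_x(\omega):=\big(x^1+ix^2+(1+x^3)\,\omega+x^4\,\omega^2\big)g(\omega),
\]
\[
\Phi^0(x):=\Big(f_x(0),\ \frac12\int|f_x|^2,\ \frac12H(|f_x|^2)(0)\Big)\in\CC\times\RR^2 .
\]
Put $m:=\frac12\int\omega^2|g|^2$. By parity, $\Phi^0(0)=(0,m,0)$, and the differential of $\Phi^0$ at $0$ is
\[
x\mapsto\Big(x^1+ix^2,\ 2m\,x^3,\ -\frac1\pi\big(\|g\|_2^2\,x^1+2m\,x^4\big)\Big).
\]
This map is invertible. Let $W$ be its inverse, and fix $r_0\in(0,1]$ such that $\|\one-W\partial\Phi^0(x)\|\le1/4$ for $|x|\le r_0$.

\subsection*{2. The coupled equations}

Let $(\chi_l)_{l=1}^N$ be a smooth nonnegative partition of unity on $\RR$, with $|\chi_l'|\le1$, in which the transition from $\chi_l$ to $\chi_{l+1}$ takes place in the middle third of $[\omega_l,\omega_{l+1}]$. For $s\in\{\pm1\}^N$ and $x=(x_1,\dots,x_N)$ with $|x_j|\le r_0$, define
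\[
b(\omega):=\sum_ks_k\mu_kf_{x_k}(\omega-\omega_k),\qquad h:=-\frac12\log(1-|b|^2).
\]
We check below that $|b|\le1/2$. Introduce the linear functionals
\[
\Theta_j[f]:=Hf(\omega_j)-\sum_{l\ne j}\frac{\int\chi_lf}{\pi(\omega_j-\omega_l)},
\]
and put
\[
\Phi_j(x,s):=\Big(\frac{s_jb(\omega_j)}{\mu_j},\ \frac1{\mu_j^2}\int\chi_jh,\ \frac{\Theta_j[h]}{\mu_j^2}\Big).
\]
We shall solve
\begin{equation}\label{eqs}
\Phi_j(x,s)=y_j:=\Big(\frac{s_jz_j}{\mu_j},\ m,\ -\frac{\varphi_j}{\mu_j^2}\Big),\qquad j=1,\dots,N .
\end{equation}
The function $b$ is the Fourier transform of an element of $C_c^\infty(0,1)$. We let $u[s,z,\varphi]$ be its minimum phase control, given by Lemmas \ref{exist} and \ref{lip}. Equations (\ref{eqs}) imply $b(\omega_j)=z_j$ and $Hh(\omega_j)=\beta_j-\varphi_j$. By (\ref{outer}), this control produces the matrices $M_j(z_j,\varphi_j)$.

\subsection*{3. Estimates on the coupling}

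Put $\kappa_{kl}:=1+K|k-l|$ and
\[
\|f\|_{(l)}:=\sup_{\omega\in\operatorname{supp}\chi_l}\langle\omega-\omega_l\rangle^4\big(|f(\omega)|+|f'(\omega)|\big).
\]
These seminorms are submultiplicative. If $\omega\in\operatorname{supp}\chi_l$ and $k\ne l$, then $|\omega-\omega_k|$ is at least $|\omega-\omega_l|/2$ and at least $K|k-l|/3$. Since $g$ is a Schwartz function,
\begin{equation}\label{decay}
\|f_x(\cdot-\omega_k)\|_{(l)}+\|\partial_xf_x(\cdot-\omega_k)\|_{(l)}\lesssim\kappa_{kl}^{-4}.
\end{equation}
Together with $\mu_k\le\langle k-l\rangle^{1/3}\mu_l$, this gives
\begin{equation}\label{bloc}
\|b-s_l\mu_lf_{x_l}(\cdot-\omega_l)\|_{(l)}\lesssim\mu_lK^{-4},\qquad\|b\|_{(l)}\lesssim\mu_l .
\end{equation}
For small $\varepsilon$ we thus have $\|b\|_{(l)}\le1/2$ for all $l$. Expanding the logarithm,
\begin{equation}\label{hloc}
\big\|h-\tfrac12\mu_l^2|f_{x_l}(\cdot-\omega_l)|^2\big\|_{(l)}\lesssim\theta\mu_l^2 .
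\end{equation}
Let $\partial_k$ be the derivative with respect to $x_k$. We have $\partial_kh=\Re(\bar b\,\partial_kb)/(1-|b|^2)$. So (\ref{hloc}) remains true when $\partial_l$ is applied to the function inside the seminorm, and
\begin{equation}\label{dh}
\|\partial_kb\|_{(l)}\lesssim\mu_k\kappa_{kl}^{-4},\qquad\|\partial_kh\|_{(l)}\lesssim\mu_l\mu_k\kappa_{kl}^{-4}\lesssim\mu_k^2\kappa_{kl}^{-3}.
\end{equation}

If $|f|+|f'|\le\langle\omega\rangle^{-4}$ on $\RR$, then
\begin{equation}\label{hil}
|Hf|\lesssim1,\qquad\Big|Hf(\omega)-\frac{\int f}{\pi\omega}\Big|\lesssim\frac1{\omega^2}\quad(|\omega|\ge1).
\end{equation}
Indeed, a function which is $O(\langle\xi\rangle^{-2})$ together with its derivative has a bounded Hilbert transform, and
\[
Hf(\omega)=\frac{\int f}{\pi\omega}+\frac{\int\xi f}{\pi\omega^2}+\frac{H(\xi^2f)(\omega)}{\omega^2}.
\]
Applying (\ref{hil}) to translates of the functions $\chi_lf$, we get, for any $f$ with finite seminorms,
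\begin{equation}\label{Th}
|H(\chi_jf)(\omega_j)|\lesssim\|f\|_{(j)},\qquad
\big|\Theta_j[f]-H(\chi_jf)(\omega_j)\big|\lesssim\sum_{l\ne j}\kappa_{jl}^{-2}\|f\|_{(l)} .
\end{equation}

We shall also use the elementary bounds
\begin{equation}\label{sums}
\sum_{k\ne j}\frac{\mu_k^2}{\mu_j^2}\kappa_{jk}^{-2}\lesssim K^{-2},\qquad
\sum_{j\ne k}\frac{\mu_k}{\mu_j}\kappa_{jk}^{-2}\lesssim K^{-2},\qquad
\sum_l\kappa_{jl}^{-2}\kappa_{kl}^{-3}\lesssim\kappa_{jk}^{-2}.
\end{equation}
The first two hold because $\sum_{l\ge1}l^{2/3-2}<\infty$. The third holds because one of $\kappa_{jl}$, $\kappa_{kl}$ is at least $\kappa_{jk}/2$.

Finally, $\chi_j=1$ within distance $K/3$ of $\omega_j$. So multiplying $|f_{x_j}(\cdot-\omega_j)|^2$, or its derivative in $x_j$, by $\chi_j$ changes its integral and its Hilbert transform at $\omega_j$ by $O(K^{-1})$. Combining this with (\ref{bloc})--(\ref{dh}), (\ref{Th}) and (\ref{sums}), we obtain
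\begin{equation}\label{diag}
\Phi_j=\Phi^0(x_j)+O(\theta),\qquad\partial_j\Phi_j=\partial\Phi^0(x_j)+O(\theta),
\end{equation}
\begin{equation}\label{off}
\|\partial_k\Phi_j\|\lesssim\frac{\mu_k^2}{\mu_j^2}\kappa_{jk}^{-2}\qquad\text{for all }j,k .
\end{equation}
Reversing the sign $s_k$ changes $b$ and $h$ by functions which obey the bounds (\ref{dh}). It therefore changes $\Phi_j$ by at most a constant times the right hand side of (\ref{off}).

\subsection*{4. Solution of the equations}

On the convex set $\{x\ |\ \max_j|x_j|\le r_0\}$ consider the map
\[
\Gamma_j(x):=x_j-W\big(\Phi_j(x,s)-y_j\big).
\]
By (\ref{diag}), $\|\partial_j\Gamma_j\|\le1/4+C\theta$. By (\ref{off}) and (\ref{sums}),
\[
\sum_{k\ne j}\|\partial_k\Gamma_j\|\lesssim K^{-2},\qquad\sum_{j\ne k}\mu_j\|\partial_k\Gamma_j\|\lesssim K^{-2}\mu_k .
\]
Moreover $|\Gamma_j(0)|\lesssim\theta+\rho$. We now fix $\varepsilon$ and $\rho$ small and $K=K_0$ large. Then $|\Gamma_j(0)|\le r_0/2$, and $\Gamma$ has Lipschitz constant at most $1/2$ for both norms
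\[
\max_j|x_j|\qquad\text{and}\qquad\|x\|_\mu:=\sum_j\mu_j|x_j| .
\]
So $\Gamma$ maps the set into itself and has a unique fixed point, which solves (\ref{eqs}).

Lemma \ref{lip} with $\tilde u=0$ gives $\|u\|_\infty\lesssim\|b\|_1\lesssim\sum\mu_j$. This completes the proof of statement 1.

Replacing $(s,z)$ by $(-s,-z)$ leaves $\Gamma$ unchanged, so it replaces $b$ by $-b$. The control $-u$ has first column $(a,-b)$ and is minimum phase. This proves statement 3.

\subsection*{5. Dependence on the data of one qubit}

Change only $(s_k,z_k,\varphi_k)$, and mark the new quantities with a tilde. The vector $y_k$ changes by $O(1)$, and the other $y_j$ do not change. By the remark after (\ref{off}) and by (\ref{sums}), $\|\tilde\Gamma(x)-\Gamma(x)\|_\mu\lesssim\mu_k$ for all $x$. The fixed points therefore satisfy $\|\tilde x-x\|_\mu\lesssim\mu_k$. By (\ref{decay}),
\[
\sum_l\|\tilde h-h\|_{(l)}\lesssim\sum_l\|\tilde b-b\|_{(l)}\lesssim\mu_k .
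\]
By (\ref{eqs}), each function $\chi_l(\tilde h-h)$ has integral zero. By (\ref{hil}), its Hilbert transform has $L^1$ norm at most $C\|\tilde h-h\|_{(l)}$. Since $r=be^{h+iHh}$, with $b$ and $h$ bounded,
\[
\|\tilde r-r\|_1\lesssim\|\tilde b-b\|_1+\|\tilde h-h\|_1+\|H(\tilde h-h)\|_1\lesssim\mu_k .
\]
Statement 2 now follows from Lemma \ref{lip}. \qed

\begin{thebibliography}{99}

\bibitem{AD1} F. Albertini and D. D'Alessandro, Minimum time optimal synthesis for two level quantum systems, {\it J. Math. Phys.} 56 (2015), 012106.

\bibitem{AD2} F. Albertini and D. D'Alessandro, Time optimal simultaneous control of two level quantum systems, {\it Automatica} 74 (2016); arXiv:1510.07091.

\bibitem{AMT} M. Alexis, G. Mnatsakanyan and C. Thiele, Quantum signal processing and nonlinear Fourier analysis, {\it Rev. Mat. Complut.} 37 (2024).

\bibitem{Ass} E. Ass\'emat, M. Lapert, Y. Zhang, M. Braun, S. J. Glaser and D. Sugny, Simultaneous time-optimal control of the inversion of two spin-$\frac12$ particles, {\it Phys. Rev. A} 82 (2010), 013415.

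\bibitem{BCR} K. Beauchard, J.-M. Coron and P. Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, {\it Comm. Math. Phys.} 296 (2010); arXiv:0903.2720.

\bibitem{Boas} R. P. Boas, {\it Entire Functions}, Academic Press, 1954.

\bibitem{CD} F. Calogero and A. Degasperis, Nonlinear evolution equations solvable by the inverse spectral transform I, {\it Nuovo Cimento B} 32 (1976).

\bibitem{dLKK} K. de Leeuw, J.-P. Kahane and Y. Katznelson, Sur les coefficients de Fourier des fonctions continues, {\it C. R. Acad. Sci. Paris} 285 (1977).

\bibitem{Eps} C. L. Epstein, Minimum energy pulse synthesis via the inverse scattering transform, {\it J. Magn. Reson.} 167 (2004), 185--210.

\bibitem{Ji} Y. Ji, J. Bian, M. Jiang, D. D'Alessandro and X. Peng, Time-optimal control of independent spin-1/2 systems under simultaneous control, arXiv:1810.07905.

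\bibitem{Lee} J. Lee, C. Arenz, H. Rabitz and B. Russell, Dependence of the quantum speed limit on system size and control complexity, arXiv:1803.00027.

\bibitem{LK} J.-S. Li and N. Khaneja, Ensemble control of Bloch equations, {\it IEEE Trans. Automat. Control} 54 (2009), 528--536.

\bibitem{Mag} J. F. Magland, {\it Discrete Inverse Scattering Theory for NMR Pulse Design}, Ph.D. thesis, University of Pennsylvania, 2004; arXiv:0903.4363.

\bibitem{Mat} R. Matsuda, R. Ohira et al., Selective excitation of superconducting qubits with a shared control line through pulse shaping, arXiv:2501.10710.

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in {\it Surveys in Combinatorics 1989}, Cambridge University Press, 148--188.

\bibitem{Mit1} H. Mitarai, Y. Tadokoro and H. Tanaka, Orthogonal frequency-division multiplexing for simultaneous gate operations on multiple qubits via a shared control line, arXiv:2511.16855.

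\bibitem{Mit2} H. Mitarai, Y. Tadokoro and H. Tanaka, Active interference suppression in frequency-division-multiplexed quantum gates via off-resonant microwave tones, arXiv:2601.14547.

\bibitem{MV} H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, {\it J. London Math. Soc.} (2) 8 (1974), 73--82.

\bibitem{SLR} J. Pauly, P. Le Roux, D. Nishimura and A. Macovski, Parameter relations for the Shinnar--Le Roux selective excitation pulse design algorithm, {\it IEEE Trans. Med. Imaging} 10 (1991), 53--65.

\bibitem{Rom} R. Romano, Geometric analysis of minimum-time trajectories for a two-level quantum system, {\it Phys. Rev. A} 90 (2014), 062302.

\bibitem{SLG} A. Sharma, M. Lustig and W. A. Grissom, Root-flipped multiband refocusing pulses, {\it Magn. Reson. Med.} 75 (2016).

\bibitem{Tur} G. Turinici, V. Ramakrishna, B. Li and H. Rabitz, Optimal discrimination of multiple quantum systems: controllability analysis, {\it J. Phys. A} 37 (2004).

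\end{thebibliography}

\end{document}
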